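# Minimal residual subspaces for large-scale trust-region subproblems with scalar or matrix multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimal residual trust-region method (MRTR) freezes a Lagrange multiplier and minimizes a linear residual over a Krylov subspace. We show that all multipliers can be served at once by refining the subspace instead of the vector. Let $A$ be real symmetric, and suppose that $d$ minimal residual steps obey a residual bound for all real shifts of $A$ and all solutions. The bound may be uniform or carry a slowly varying spectral weight. We prove that, for every starting block, every window of $O(d)$ block Lanczos steps contains a subspace that is invariant under $A$ up to a constant multiple of this bound. The constants do not depend on the spectrum or the block size, and a converse holds. In exact arithmetic, projection onto such a subspace gives a Karush–Kuhn–Tucker (KKT) residual of order $1/k$ after $O(k)$ block steps, without gap or convexity assumptions. This covers the trust-region subproblem, cubic regularization and quadratic minimization with orthogonality constraints. For boundary points of the trust-region subproblem, no extraction from the Krylov subspace has a better worst-case order. Methods that keep the Lanczos multiplier can have residuals of order at least $k^{-2/3}$, and the generalized Lanczos method at least $k^{-1/2}$. Our constants are large, so the results concern rates rather than running times.

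**Keywords:** trust-region subproblem; minimal residual method; block Krylov subspace; nearly invariant subspace; almost commuting matrices

## 1. Introduction

Consider the *trust-region subproblem* (TRS)

$$\min_{\|x\|\le\Delta}\Big\{f(x)=\tfrac12x^TAx+x^Tg\Big\},\tag{1.1}$$

with a large symmetric $A\in\mathbb R^{n\times n}$, a vector $g\ne0$ and a radius $\Delta>0$ [2]. Its KKT equation is a shifted linear system whose shift, the Lagrange multiplier, is unknown. Cubic regularization has the same structure. So does quadratic minimization with orthogonality constraints, where the multiplier is a matrix.

The generalized Lanczos trust-region (GLTR) method [3] restricts (1.1) to a Krylov subspace and stops when the KKT residual is small. The residual bounds in [4–6] depend on a condition number and deteriorate near the hard case. The gap-free bounds of Carmon and Duchi [7] concern the objective value. Gap-free residual bounds are known for a single linear problem. After $k$ steps they have order $1/k$ for one eigenpair [9] or one symmetric system [11], and $1/k^2$ for one semidefinite system [10]. Orthogonality constraints can be treated by block Lanczos [12], or by general Riemannian methods, which reach residual $\epsilon$ in $\tilde O(\epsilon^{-7/4})$ steps [13].

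Zhang and Feng [1] recently proposed MRTR, which keeps the GLTR multiplier and minimizes the residual over the Krylov subspace. They compare it with refined Ritz vectors [8], and leave a corresponding theory, the hard case, cubic regularization and constrained problems for future work. Their method raises a basic question. If the multiplier were known, the problem would be linear, and residual minimization would be the best extraction. *How much is lost because the multiplier is unknown and the constraints must hold exactly?*

We show that only constant factors are lost, when the comparison is with the worst case over all real multipliers and all solutions for the given matrix.

- Any uniform or slowly varying residual bound for these linear problems is attained, up to absolute constants in the bound and the step count, by one nearly invariant subspace of the block Krylov subspace. The converse also holds (Theorem 3.1).
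- Rayleigh–Ritz projection onto this subspace inherits the bound for every scalar or symmetric matrix multiplier (Theorem 3.2).
- The resulting gap-free rate is $1/k$ for all the problems above. For the TRS and cubic regularization it improves to $1/k^2$ if $A\succeq0$, and to $(\log n)/k^2$ with high probability if a random starting vector is added, even in the hard case (Corollary 3.3).
- No method that keeps the GLTR multiplier and returns a boundary point attains the rate $1/k$ in the worst case (Theorem 4.1).

The closest earlier work concerns almost commuting matrices. Davidson [14] related nearly invariant subspaces of block tridiagonal matrices to what became Lin's theorem [15, 16]; see also [20]. Hastings [17, Lemma 2] obtained such subspaces with errors of order about $k^{-1/3}$, with a nearly optimal refinement for block size one. For complex matrices, a uniform $O(\|A\|/k)$ bound can be deduced from the optimal form of Lin's theorem due to Kachkovskiy and Safarov [18]. The qualitative real version is in [19]. Our Lemma 3.1 is a form of Lin's theorem, which we prove because we need real matrices and iterated commutators. Our contribution is the equivalence with minimal residual bounds for every spectrum, its weighted form, and its consequences for unknown multipliers.

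Section 2 collects preliminaries. Section 3 introduces minimal residual subspaces and proves the main results. Section 4 gives a worst-case example, and Section 5 concludes.

Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $[X,Y]=XY-YX$. We write $\Sigma$ for the spectrum of $A$, $\mathcal N(X)$ for a null space, and $t_+=\max\{t,0\}$. The spectral projector of a symmetric $D$ for a set $\mathcal I$ is $\mathbf 1_{\mathcal I}(D)$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

## 2. Preliminaries

### 2.1. Solutions of the TRS and of related problems

A feasible $x$ solves (1.1) exactly when, for some $\lambda\ge0$,

$$(A+\lambda I)x+g=0,\qquad\lambda(\Delta-\|x\|)=0,\qquad A+\lambda I\succeq0;\tag{2.1}$$

see [2]. The first condition is an instance of

$$AX+X\Lambda+GN=0,\qquad\Lambda=\Lambda^T,\tag{2.2}$$

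where $G$ is a given matrix with $n$ rows. The following problems have KKT equations of this form.

- **(P1)** The TRS (1.1), with $G=g$.
- **(P2)** Minimize $f(x)+\frac\sigma3\|x\|^3$, where $\sigma>0$, with $G=g$. At a global minimizer, $\lambda=\sigma\|x\|$ and $A+\lambda I\succeq0$ [21].
- **(P3)** The TRS with additional constraints $g_j^Tx\le b_j$, where $b_j\ge0$, with $G=(g,g_1,g_2,\dots)$.
- **(P4)** Minimize $\frac12\operatorname{tr}(X^TAX)+\operatorname{tr}(G^TX)$ subject to $X^TX=I$, where $G$ has full column rank.

Multipliers exist for (P3) by Slater's condition and for (P4) by regularity of the constraint. This remains true after restriction to any subspace containing the columns of $G$.

### 2.2. The GLTR and MRTR methods

Let $\mathcal K_k=\mathcal K_k(A,G)=\operatorname{range}(G,AG,\dots,A^{k-1}G)$. Let $T_k$ be the compression of $A$ to $\mathcal K_k$, which the block Lanczos process computes, and let $\theta_k$ be its smallest eigenvalue.

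For $G=g$, GLTR solves (1.1) on $\mathcal K_k$. It returns a point $x_k$ and a multiplier $\lambda_k\ge\max\{0,-\theta_k\}$ whose residual is orthogonal to $\mathcal K_k$. MRTR replaces $x_k$ by

$$\tilde x_k=\arg\min_{y\in\mathcal K_k}\|(A+\lambda_kI)y+g\|.$$

The implementation in [1] rescales $\tilde x_k$ to length $\Delta$ before the final residual test.

### 2.3. Commutator estimates

We use four standard facts.

**(F1)** If $\chi'\in C_c^\infty(\mathbb R)$ and $X$ is symmetric, then $\|[\chi(X),Y]\|\le C_\chi\|[X,Y]\|$. This follows from Fourier inversion and Duhamel's formula.

**(F2)** If $M_1\preceq aI$ and $M_2\succeq(a+\gamma)I$ with $\gamma>0$, then $\|X\|\le\|XM_2-M_1X\|/\gamma$. Indeed, $X=\int_0^\infty e^{\tau M_1}(XM_2-M_1X)e^{-\tau M_2}\,d\tau$. The same bound holds if the two spectra are separated in the opposite order.

**(F3)** For symmetric $D$ and $H$ there is an $\hat H$ with $\|H-\hat H\|\le C\|[D,H]\|$ such that $\mathbf 1_{\mathcal I}(D)\hat H\mathbf 1_{\mathcal J}(D)=0$ whenever $\operatorname{dist}(\mathcal I,\mathcal J)\ge1$ [17, Lemma 1].

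**(F4)** If orthogonal projectors $E_j$, $j\in\mathbb Z$, sum to $I$ and $\|E_jXE_l\|\le\omega_{j-l}$, then $\|X\|\le\sum_j\omega_j$.

## 3. Minimal residual subspaces

Let $\mathcal S$ be a subspace with orthogonal projector $P$. Its *residual* is

$$\|[A,P]\|=\|(I-P)AP\|=\|A-\tilde A\|,\qquad\tilde A=PAP+(I-P)A(I-P).$$

The subspace is exactly invariant under $\tilde A$. GLTR uses $\mathcal S=\mathcal K_k$, whose residual is the last off-diagonal Lanczos coefficient and need not decrease with $k$. We instead look for a subspace of small residual between $\mathcal K_m$ and $\mathcal K_k$.

**Algorithm 1** (minimal residual subspace method). *Input:* $A$, $G$ and $1\le m\le k$.

1. Compute $T=T_{k+1}$, and work in $\mathcal K_{k+1}$.
2. Minimize $\|[T,Z]\|$ over symmetric $Z$ with $\|Z\|\le1$, $Z=I$ on $\mathcal K_m$ and $Z=-I$ on $\mathcal K_k^\perp$. Let $\eta$ be the value of this semidefinite program.
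3. Round $Z$ to a projector $P$ by the construction in Lemma 3.1, with $D=T/\eta$. If $\eta=0$, take $P=\mathbf 1_{(0,\infty)}(Z)$.
4. Solve the optimization problem on $\mathcal S=\operatorname{range}(P)$.

To describe how small the residual can be, call $h:\mathbb R\to(0,\infty)$ *admissible* if

$$h(s)^2\le h(t)^2+h(t)|s-t|\qquad\text{for all }s,t\in\mathbb R.\tag{3.1}$$

This is the meaning of "slowly varying" above. Constants are admissible, and so is $h(s)=\sqrt{\gamma((s-a)_++\gamma)}$ for $\gamma>0$. Our benchmark is that MRTR, when given the exact multiplier, satisfies

$$\min_{y\in\mathcal K_d(A,g)}\|(A+\lambda I)y+g\|\le\|h(A)x\|\quad\text{for all }\lambda\in\mathbb R,\ x\in\mathbb R^n,\ g=-(A+\lambda I)x.\tag{3.2}$$

### 3.1. Three lemmas

The first lemma turns a smooth cut between two subspaces into a sharp one. Its use of a unitary polar factor to open a hole in the joint spectrum comes from [16, 18, 19].

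**Lemma 3.1.** *Let $D,Z$ be real symmetric, let $r\ge1$, and write $\partial X=[D,X]$. Suppose that $\|\partial^lZ\|\le B$ for $0\le l\le r$. Then there is a real orthogonal projector $P$ with*

$$\mathcal N(Z-I)\subseteq\operatorname{range}(P),\qquad\mathcal N(Z+I)\subseteq\mathcal N(P),\qquad\|\partial^lP\|\le C_{B,r}\quad(0\le l\le r),$$

*where $C_{B,r}$ depends only on $B$ and $r$.*

*Proof.* Replace $D$ by $\epsilon D$, where $\epsilon\in(0,1]$ will depend only on $B$. Undoing this scaling changes only $C_{B,r}$. Write $X\approx X'$ if $\|X-X'\|\le C_B\epsilon$. We say that $X$ is *supported in* $\mathcal I$ if $X=\mathbf 1_{\mathcal I}(D)X\mathbf 1_{\mathcal I}(D)$.

Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$ vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$;
- $\alpha$ is odd, strictly increasing on $[-\frac12,\frac12]$, and equals $\pi/2$ on $[\frac12,\infty)$;
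- $\beta:\mathbb R\to[0,1]$ vanishes outside $[\frac18,\frac78]$ and equals $1$ on $[\frac14,\frac34]$.

For $j\in\mathbb Z$, put

$$Y=\chi(16Z)-\chi(-16Z),\qquad H_\pm=\chi(\pm8Z),\qquad H'_\pm=\chi(\pm4Z),$$

$$s_j=\sin\alpha(D-jI),\qquad c_j=\cos\alpha(D-jI),\qquad b_j=\beta(D-jI).$$

Then $YH_\pm=\pm H_\pm$, $H_\pm H'_\pm=H'_\pm$ and $H_\mp H'_\pm=0$. By two applications of (F1), the commutator of a matrix in the first row with one in the second is $\approx0$, uniformly in $j$.

*Step 1: an exactly commuting pair near each integer.* Let $O_j=\mathbf 1_{(j-1/2,\,j+1/2)}(D)$ and

$$W_j=s_j+\tfrac{\mathrm i}2O_j(c_jY+Yc_j)O_j.$$

Since $c_jO_j=c_j$, we have $W_j\approx s_j+\mathrm ic_jY$. Therefore

$$W_jH_\pm\approx H_\pm(s_j\pm\mathrm ic_j),\qquad W_j^*W_jH_\pm\approx H_\pm.$$

The matrix $W_j$ is complex symmetric, commutes with $O_j$, and equals $\operatorname{sign}(D-jI)$ on $\mathcal N(O_j)$. On $\operatorname{range}(O_j)$, take a Takagi factorization $W_j=Q\Omega Q^T$, with $Q$ unitary and $\Omega$ nonnegative diagonal, and set $U_j=QQ^T$. On $\mathcal N(O_j)$, set $U_j=W_j$.

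Then $U_j$ is symmetric and unitary, and $W_j=U_j|W_j|$ with $|W_j|=(W_j^*W_j)^{1/2}$. Hence its real and imaginary parts $U_j'$ and $U_j''$ are *commuting* real symmetric matrices. The identity

$$W_j-U_j=U_j(|W_j|+I)^{-1}(W_j^*W_j-I)$$

gives $U_jH_\pm\approx W_jH_\pm$. Taking real and imaginary parts, we obtain

$$U_j'H_\pm\approx H_\pm s_j,\qquad U_j''H_\pm\approx\pm H_\pm c_j.\tag{3.3}$$

*Step 2: orthogonal slices.* Let $\Gamma_j=\mathbf 1_{(0,\infty)}(U_j')$. Then

$$\mathbf 1_{[j+1/2,\infty)}(D)\preceq\Gamma_j\preceq\mathbf 1_{(j-1/2,\infty)}(D).$$

So the matrices $F_j=\Gamma_j-\Gamma_{j+1}$ are orthogonal projectors that sum to $I$, and $F_j$ is supported in $[j-\frac12,j+\frac32]$. The matrix $U_j''=O_jU_j''O_j$ commutes with $\Gamma_j$. It also commutes with every other $\Gamma_l$, because $\Gamma_l$ is $0$ or $I$ on $\operatorname{range}(O_j)$.

On $\operatorname{range}(b_j)$ we have $s_j\succeq\gamma I$ and $s_{j+1}\preceq-\gamma I$, where $\gamma=\sin\alpha(\frac18)>0$. By (3.3), $U_l'(H_\pm b_j)\approx(H_\pm b_j)s_l$ for $l=j,j+1$. Thus (F2) yields $(I-\Gamma_j)H_\pm b_j\approx0$ and $\Gamma_{j+1}H_\pm b_j\approx0$, so that

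$$F_jH_\pm b_j\approx H_\pm b_j.\tag{3.4}$$

*Step 3: an approximate cut.* Define

$$V_j=U_j''+F_j\big(H_+b_j^2H_+-H_-b_j^2H_-\big)F_j,\qquad V=\sum_jV_j.$$

The matrix $V$ is real symmetric, has norm at most $3$, and commutes with every $F_j$. By (3.3) and (3.4),

$$V_jH'_\pm\mp H'_\pm(c_j+b_j^2)\approx0.$$

To sum these relations, replace $H'_\pm$ by its approximation from (F3). The $j$th error is then supported in $[j-\frac32,j+\frac52]$, so the sum has norm at most five times the largest error. Changing back gives

$$VH'_\pm\approx\pm H'_\pm\sum_j(c_j+b_j^2),\qquad\text{where }\sum_j(c_j+b_j^2)\succeq\cos\alpha(\tfrac14)\,I\succ0.$$

Let $J=2\cdot\mathbf 1_{(0,\infty)}(V)-I$. By (F2),

$$JH'_\pm\approx\pm H'_\pm.\tag{3.5}$$

Moreover, $J=\sum_jF_jJF_j$. The matrix $\partial^l(F_jJF_j)$ is supported in $[j-\frac12,j+\frac32]$ and has norm at most $2^l$. Hence $\|\partial^lJ\|\le3\cdot2^l$.

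*Step 4: an exact cut.* Put $H_0=I-H'_+-H'_-$ and

$$M=(H'_+-H'_-)(I+H_0)+H_0JH_0.$$

Then $M$ is real symmetric and equals $\pm I$ on $\mathcal N(Z\mp I)$. Since $J-H_0JH_0=(I-H_0)J+H_0J(I-H_0)$, relation (3.5) gives $M\approx J$. Fix $\epsilon$ so that $\|M-J\|\le\frac12$, and let

$$P=\mathbf 1_{(0,\infty)}(M)=\frac1{2\pi\mathrm i}\oint_{|z-1|=1}(zI-M)^{-1}\,dz.$$

This projector satisfies both inclusions.

Repeated use of Duhamel's formula gives $\|\partial^le^{\mathrm i\tau Z}\|\le C_{B,r}(1+|\tau|)^l$ for $l\le r$. The functions defining $H'_\pm$ can be cut off outside $[-B,B]$, so Fourier inversion bounds $\partial^lH'_\pm$. The Leibniz rule then bounds $\partial^lM$. Finally, the resolvent $R$ has norm at most $2$ on the contour and satisfies $\partial R=R(\partial M)R$. This bounds $\partial^lP$. □

The other two lemmas concern polynomials. Put $\langle s\rangle_t=1+|s-t|/h(t)$, so that (3.1) reads $h(s)\le h(t)\langle s\rangle_t^{1/2}$. Let $\mathcal R_t$ be the set of finite products $\prod_j(1+c_j(s-t))$ with real numbers $c_j$. Every $\psi\in\mathcal R_t$ satisfies $\psi(t)=1$ and $|\psi(t+\mathrm iy)|\ge1$ for real $y$.

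**Lemma 3.2.** *Let $h$ be admissible. Condition (3.2) holds if and only if, for each real $t$, there is a real polynomial $p$ with*

$$\deg p\le d,\qquad p(t)=1,\qquad|(s-t)p(s)|\le h(s)\quad(s\in\Sigma).\tag{3.6}$$

*In that case, for each real $t$ there is a $\psi_t\in\mathcal R_t$ of degree at most $d$ with $|\psi_t(s)|\le3\langle s\rangle_t^{-1/2}$ on $\Sigma$.*

*Proof.* With $t=-\lambda$, the residuals in (3.2) are the vectors $-(A-tI)p(A)x$ with $\deg p\le d$ and $p(t)=1$. So (3.6) implies (3.2). Conversely, (3.2) gives

$$\min_p\sum_{s\in\Sigma}\mu_s\frac{(s-t)^2p(s)^2}{h(s)^2}\le1$$

for every probability vector $\mu$. The sum is convex in $p$ and linear in $\mu$, so the minimax theorem gives (3.6); compare [22]. The infimum over $p$ is attained because the vectors of values on $\Sigma$ form a finite-dimensional affine space.

For a complex polynomial $p(s)=\prod_j(1+z_j(s-t))$, let $p^\flat\in\mathcal R_t$ be obtained by replacing each $z_j$ by its real part. Then $|p^\flat|\le|p|$ on $\mathbb R$. Take $p$ from (3.6), and put $q(s)=(s-t)p^\flat(s)$ and $\zeta=t+\mathrm ih(t)$. Then $|q(\zeta)|\ge h(t)$. The polynomial

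$$v(s)=\frac{t-\zeta}{s-\zeta}\Big(1-\frac{q(s)}{q(\zeta)}\Big)$$

has degree at most $d$ and satisfies $v(t)=1$. On $\Sigma$,

$$|v(s)|\le\sqrt2\,\langle s\rangle_t^{-1}\big(1+\langle s\rangle_t^{1/2}\big)\le3\langle s\rangle_t^{-1/2}.$$

Take $\psi_t=v^\flat$. □

The next lemma is a variant of the Chebyshev–Markov–Stieltjes construction. Its proof uses the classical representation of Pólya frequency functions.

**Lemma 3.3.** *For every $\psi\in\mathcal R_t$ there is a real polynomial $\sigma$ with $\deg\sigma\le\deg\psi$ and $|\sigma(s)-\mathbf 1_{[t,\infty)}(s)|\le|\psi(s)|$ on $\mathbb R$.*

*Proof.* If $\psi=1$, take $\sigma=0$. Otherwise assume that $t=0$ and that all $c_j$ are nonzero. Let $\xi=\sum_jc_j\xi_j$, where the $\xi_j$ are independent standard exponential variables. Then $1/\psi(s)=\mathbb E\,e^{-s\xi}$ for imaginary $s$.

Write the partial fraction expansion as $1/\psi=R_++R_-$, where $R_\pm$ collects the terms $(1+cs)^{-l}$ with $\pm c>0$. Such a term is the Laplace transform of a gamma density on the positive or negative half-line, respectively. By uniqueness of the Fourier transform,

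$$R_\pm(s)=\mathbb E\big[e^{-s\xi};\ \pm\xi>0\big]\in[0,1]\qquad\text{for }\pm s\ge0.$$

The polynomial $\sigma=\psi R_-=1-\psi R_+$ has the required properties. □

### 3.2. Main results

The following theorem passes from one vector and one multiplier at a time to a single subspace.

**Theorem 3.1.** *Let $A$ be real symmetric, let $h$ be admissible, and let $d\ge1$.*

*(i) If (3.2) holds, then for every $G$, with any number of columns, and every $m\ge1$, there is a subspace $\mathcal S$ such that*

$$\mathcal K_m\subseteq\mathcal S\subseteq\mathcal K_{m+480d},\qquad\|[A,P]x\|\le C\|h(A)x\|\quad\text{for all }x\in\mathbb R^n.\tag{3.7}$$

*(ii) Conversely, suppose that for every vector $g$ there is a subspace with $g\in\mathcal S\subseteq\mathcal K_d(A,g)$ and $\|[A,P]x\|\le\|h(A)x\|$ for all $x$. Then (3.2) holds.*

*Proof.* For (ii), take $y=Px$. Since $Pg=g$, we have $(A+\lambda I)y+g=[A,P]x$. We now prove (i).

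*Step 1: a change of variable.* By (3.1), $h$ is continuous. Using (3.1) in both directions gives

$$h(t)\langle s\rangle_t^{-1}\le h(s)\le h(t)\langle s\rangle_t^{1/2}.\tag{3.8}$$

Let $u(s)=\int_0^sd\xi/h(\xi)$. Integrating the reciprocals in (3.8) yields

$$\langle s\rangle_t^{1/2}\le1+|u(s)-u(t)|\le\langle s\rangle_t^2.\tag{3.9}$$

In particular, $u$ is a bijection of $\mathbb R$. For $j\in\mathbb Z$, put

$$t_j=u^{-1}(j),\qquad h_j=h(t_j),\qquad\zeta_j=t_j+\mathrm ih_j,\qquad w_j(s)=1+|u(s)-j|.$$

Let $\psi_j=\psi_{t_j}$ be given by Lemma 3.2. By (3.9), $|\psi_j|\le3w_j^{-1/4}$ on $\Sigma$.

*Step 2: a localized polynomial kernel that equals $1$ on the diagonal.* The construction is in the spirit of Dzyadyk's kernels [23]. Choose $j_0<j_1$ with $\Sigma\subset[t_{j_0},t_{j_1})$. Set $\sigma_{j_0}=1$ and $\sigma_{j_1}=0$. For $j_0<j<j_1$, let $\sigma_j$ be given by Lemma 3.3 applied to $\psi_j^{216}$.

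On $\Sigma$, the polynomial $\phi_j=\sigma_j-\sigma_{j+1}$ differs from $\mathbf 1_{[t_j,t_{j+1})}$ by at most $|\psi_j|^{216}+|\psi_{j+1}|^{216}$. Hence

$$\sum_{j_0\le j<j_1}\phi_j=1,\qquad|\phi_j|\le Cw_j^{-54}\ \text{ on }\Sigma.$$

Next define the polynomials

$$R_j(s)=\frac{\psi_j(s)}{\psi_j(\zeta_j)},\qquad\kappa_j(s,s')=R_j(s)+\frac{h_j(1-R_j(s))}{s-\zeta_j}\cdot\frac{s'-\zeta_j}{h_j}.$$

Then $\kappa_j(s,s)=1$. Since $|\psi_j(\zeta_j)|\ge1$, the kernel $\kappa_j$ is a sum of two products $a(s)b(s')$ with $|a|\le6w_j^{-1/4}$ and $|b|\le w_j^2$ on $\Sigma$. Expanding the powers, we can write

$$K(s,s'):=\sum_{j_0\le j<j_1}\kappa_j(s,s')^{24}\phi_j(s')=\sum_j\sum_{\nu=0}^{24}a_{j\nu}(s)\,b_{j\nu}(s').$$

Here $K(s,s)=1$, all $a_{j\nu}$ and $b_{j\nu}$ have degree at most $240d$, and

$$|a_{j\nu}|\le Cw_j^{-6},\qquad|b_{j\nu}|\le Cw_j^{48-54}=Cw_j^{-6}\qquad\text{on }\Sigma.\tag{3.10}$$

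*Step 3: a smooth cut.* Let $J$ equal $I$ on $\mathcal K_{m+240d}$ and $-I$ on its orthogonal complement. Put

$$Y=\sum_{j,\nu}a_{j\nu}(A)\,J\,b_{j\nu}(A),\qquad Z=\tfrac12\operatorname{Re}(Y+Y^T).$$

After complexification, a polynomial in $A$ of degree at most $240d$ maps $\mathcal K_m$ into $\mathcal K_{m+240d}$. It also maps $\mathcal K_{m+480d}^\perp$ into $\mathcal K_{m+240d}^\perp$. Because $K(s,s)=1$, it follows that

$$Z=I\ \text{ on }\mathcal K_m,\qquad Z=-I\ \text{ on }\mathcal K_{m+480d}^\perp.$$

Let $D=u(A)$ and $E_l=\mathbf 1_{[l,l+1)}(D)$. By (3.10),

$$\|E_lZE_{l'}\|\le C\sum_j(1+|l-j|)^{-6}(1+|l'-j|)^{-6}\le C(1+|l-l'|)^{-6}.$$

On the $(l,l')$ block, the map $\partial=[D,\cdot\,]$ has norm at most $1+|l-l'|$. So (F4) gives $\|\partial^rZ\|\le C$ for $0\le r\le4$.

*Step 4: rounding.* Lemma 3.1 gives a projector $P$ whose range satisfies the inclusions in (3.7), with $\|\partial^4P\|\le C$. Applying (F2) four times to each block with $|j-l|\ge2$, we get

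$$\|E_jPE_l\|\le C(1+|j-l|)^{-4}\qquad\text{for all }j,l.$$

By (3.8) and (3.9),

$$\|(A-t_lI)E_j\|\le h_l(2+|j-l|)^2,\qquad\|h(A)^{-1}E_l\|\le4/h_l.$$

Since $[A,P]=[A-t_lI,P]$, these bounds give

$$\|E_j[A,P]h(A)^{-1}E_l\|\le C(1+|j-l|)^{-2}.$$

By (F4), $\|[A,P]h(A)^{-1}\|\le C$, which is (3.7). □

For a projected KKT point, the weight matters only at the multiplier.

**Theorem 3.2.** *Let $\mathcal S$ be given by Theorem 3.1(i) with $m\ge4d+1$. Suppose that the columns of $X$ lie in $\mathcal S$, that $\Lambda$ is symmetric, and that $P(AX+X\Lambda+GN)=0$. Then*

$$\|AX+X\Lambda+GN\|_F\le C\,\|X\,h(-\Lambda)\|_F.$$

*Proof.* After diagonalizing $\Lambda$ orthogonally, it suffices to treat one column $x$, with multiplier $-t$. We have $(A-tI)x=z+r$, where $z\in\operatorname{range}(G)$ and the residual $r=(I-P)Ax$ is orthogonal to $\mathcal K_m$.

Let $p=\psi_t^2$ and $w(s)=(1-p(s))/(s-t)$. On $\Sigma$ we have $0\le p\le9$ and $|(s-t)p(s)|\le9h(t)$. Since $m\ge4d+1$, we also have $p(A)z\perp p(A)r$ and $w(A)z\perp w(A)r$. Therefore

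$$\|p(A)z\|\le\|p(A)(A-tI)x\|\le9h(t)\|x\|,\qquad\|w(A)z\|\le\|(I-p(A))x\|\le8\|x\|.$$

Put $x'=x-w(A)z\in\mathcal S$. Then $\|x'\|\le9\|x\|$ and $(A-tI)x'=p(A)z+r$. Also $r=[A,P]x'$, because $Aw(A)z\in\mathcal S$. By (3.7), (3.1) and the Cauchy–Schwarz inequality,

$$\|r\|^2\le C\big(h(t)^2\|x'\|^2+h(t)\|x'\|\,\|(A-tI)x'\|\big)\le C\big(h(t)^2\|x\|^2+h(t)\|x\|\,\|r\|\big).$$

Solving this quadratic inequality gives $\|r\|\le Ch(t)\|x\|$. □

Constant weights give a two-sided estimate for every matrix. Let $\rho_d(A)$ be the supremum of the left side of (3.2) over real $\lambda$ and unit $x$. Let

$$\eta_k(A)=\sup_G\ \min\big\{\|[A,P]\|:\ \mathcal K_1\subseteq\mathcal S\subseteq\mathcal K_k\big\},$$

where the supremum runs over starting blocks of all sizes.

**Corollary 3.1.** *For every real symmetric $A$ and every $d\ge1$,*

$$\rho_d(A)\le\eta_d(A),\qquad\eta_{480d+1}(A)\le C\rho_d(A).$$

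*The residual of the subspace returned by Algorithm 1 is at most $C$ times the least residual of any subspace between $\mathcal K_m$ and $\mathcal K_k$. In particular, it is at most $C\rho_d(A)$ if $k\ge m+480d$.*

*Proof.* Apply Theorem 3.1 with constants $h$ decreasing to $\eta_d(A)$ and to $\rho_d(A)$, respectively.

For subspaces of $\mathcal K_k$, the residuals with respect to $A$ and $T_{k+1}$ agree. If $P_*$ is an optimal projector, then $2P_*-I$ is feasible in step 2 of Algorithm 1, so $\eta\le2\|[A,P_*]\|$. Lemma 3.1 with $B=r=1$ gives $\|[A,P]\|\le C\eta$. □

Algorithm 1 thus adapts to the spectrum without knowing it. For an interval, a nonconstant weight gives a further gain near the left endpoint, of the kind found in Timan's pointwise approximation theorem [23].

**Corollary 3.2.** *Let $k\ge1$, and let $[a,a+L]$ contain the eigenvalues of $T_{2k+1}$. There is a subspace $\mathcal K_k\subseteq\mathcal S\subseteq\mathcal K_{2k}$, constructed from $2k+1$ block Lanczos steps, with*

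$$\|[A,P]\|\le CL/k.\tag{3.11}$$

*For the same subspace, any $X,\Lambda,N$ as in Theorem 3.2 and any $\delta\ge0$ with $\Lambda\succeq-(a+\delta)I$ satisfy*

$$\|AX+X\Lambda+GN\|_F\le C\Big(\frac{\sqrt{L\delta}}k+\frac L{k^2}\Big)\|X\|_F.\tag{3.12}$$

*Proof.* Since $A=T_{2k+1}$ on $\mathcal K_{2k}$, we may replace $A$ by $T_{2k+1}$. After a shift, $a=0$. If $k<960$ or $L=0$, take $\mathcal S=\mathcal K_k$, whose residual is at most $L$. Otherwise put

$$d=\lfloor k/480\rfloor,\qquad\gamma=72L/d^2,\qquad h(s)=\sqrt{\gamma(s_++\gamma)}.$$

Both claims follow from Theorems 3.1 and 3.2 with $m=k$, once (3.6) is verified on $[0,L]$.

Let $\nu\ge3$ be the odd number in $\{d,d+1\}$, let $\epsilon=2\sqrt L/\nu$, and let $\mathsf T_\nu$ be the Chebyshev polynomial of degree $\nu$. The even polynomial

$$F(y)=\Big(\frac\epsilon y\,\mathsf T_\nu\Big(\frac y{2\sqrt L}\Big)\Big)^2$$

has degree $2\nu-2\le2d$. It satisfies $F(0)=1$ and $0\le F(y)\le\min\{1,\epsilon^2/y^2\}$ for $|y|\le2\sqrt L$.

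For $t\in[0,L]$, take

$$p(s)=\frac{F(\sqrt s-\sqrt t)+F(\sqrt s+\sqrt t)}{1+F(2\sqrt t)}.$$

This is a polynomial in $s$ of degree at most $d$, with $p(t)=1$. For $y=\sqrt s\pm\sqrt t$ we have $s-t=y(2\sqrt s-y)$. Hence $|(s-t)p(s)|\le4\epsilon\sqrt s+2\epsilon^2$.

For $t<0$, take $p(s)=F(\sqrt s)/F(\sqrt t)$. The coefficients of $\mathsf T_\nu$ alternate in sign, so

$$F(\sqrt t)\ge\Big(1+\frac{(\nu^2-1)|t|}{24L}\Big)^2\ge1+\frac{|t|}{4\epsilon^2}.$$

Hence $|(s-t)p(s)|\le5\epsilon^2$. Reflection gives the same bound for $t>L$.

Finally, $\gamma\ge18\epsilon^2$, so the Cauchy–Schwarz inequality gives

$$(4\epsilon\sqrt s+5\epsilon^2)^2\le(16\epsilon^2+25\epsilon^4/\gamma)(s+\gamma)\le h(s)^2.\qquad\square$$

**Corollary 3.3.** *Let $L=\lambda_{\max}(A)-\lambda_{\min}(A)$. Take $\mathcal S$ from Corollary 3.2, for the smallest interval containing the eigenvalues of $T_{2k+1}$. Let $X$ be a global minimizer of one of (P1)–(P4) restricted to $\mathcal S$, with its multipliers.*

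*(i) Feasibility and complementarity hold exactly, and the objective value is no larger than the minimum over $\mathcal K_k$. The point $X$ is an exact KKT point of the full problem with $A$ replaced by $\tilde A$, and*

$$\|A-\tilde A\|\le CL/k,\qquad\|AX+X\Lambda+GN\|\le CL\|X\|/k.$$

*The matrix $\tilde A$ does not depend on $\Delta$, $\sigma$ or the $b_j$.*

*(ii) If $A\succeq0$, the residual in (P1)–(P3) is at most $CL\|x\|/k^2$.*

*(iii) In (P1) and (P2), start instead from $G=(g,v)$, with $v$ uniform on the unit sphere. Let $0<\tau<1$ and $\ell=\log(4n/\tau^2)$. With probability at least $1-\tau$, simultaneously for all $\Delta$ and $\sigma$,*

$$\|(A+\lambda I)x+g\|\le\frac{CL\ell}{k^2}\|x\|,\qquad A+\lambda I\succeq-\frac{L\ell^2}{4k^2}I.$$

*Proof.* The KKT equation on $\mathcal S$ is $\tilde AX+X\Lambda+GN=0$. So (i) follows from (3.11) and $\mathcal K_k\subseteq\mathcal S$. In (ii) we have $a\ge0$ and $\lambda\ge0$, so (3.12) applies with $\delta=0$.

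For (iii), let $z$ be a unit eigenvector for $\lambda_{\min}(A)$. By [7, Lemma 3],

$$\theta_k-\lambda_{\min}(A)\le\frac L{16(k-\frac12)^2}\log^2\frac4{(z^Tv)^2}.$$

Moreover, $(z^Tv)^2\ge\tau^2/n$ with probability at least $1-\tau$ [7, proof of Corollary 2]. The second-order condition on $\mathcal S$ gives $\lambda\ge-\theta_k$. This proves the second inequality and permits $\delta=L\ell^2/(4k^2)$ in (3.12). □

**Remark 1.** *The residual bound in (i) holds for every KKT point of the restricted problem, so that problem need not be solved globally. For (P4), a residual of spectral norm $\epsilon$ therefore takes $O(1+L/\epsilon)$ block steps, whatever the number of columns. Part (i) makes no claim of global optimality in $\mathbb R^n$.*

## 4. A worst-case example

One family of matrices separates GLTR, methods with a frozen multiplier, and the optimal order. The proof is a positive commutator argument, as in Mourre's method in spectral theory.

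Let $k\ge100$, $n=k+1$, $k^{-2}\le\delta\le\frac12$ and $\varepsilon=\delta/k$. Let $A$ be tridiagonal, with diagonal entries $2-\varepsilon i$ for $1\le i\le n$ and off-diagonal entries $-1$. Its spectrum lies in $[-2\delta,4]$. Take $g=(\varepsilon/100)e_1$ and $\Delta=1$. Then $\mathcal K_j$ is spanned by the first $j$ coordinate vectors $e_1,\dots,e_j$.

**Theorem 4.1.** *Let $j\le k$, let $x\in\mathcal K_j$ with $\|x\|=1$, let $\lambda\ge0$, and put $r=(A+\lambda I)x+g$.*

*(i) Always, $\|r\|\ge\sqrt\delta/(6k)$.*

*(ii) If $\lambda\ge-\theta_j$, in particular if $\lambda=\lambda_j$, then $\|r\|\ge\frac1{20}(\delta/k)^{2/3}$.*

*(iii) If $(x,\lambda)$ is the GLTR pair at step $j$, then $\|r\|\ge\frac12(\delta/k)^{1/2}$.*

*Proof.* In this proof, $x_i$ denotes the $i$th entry of $x$, with $x_i=0$ for $i=0$ and $i>j$. Put

$$y_i=x_{i+1}-x_{i-1}\quad(1\le i\le n),\qquad\kappa=\sum_{i\ge0}(x_{i+1}-x_i)^2,\qquad\rho=\|(A+\lambda I)x\|.$$

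Then $x^Ty=0$ and $\|y\|\le2\sqrt\kappa$. Direct summation gives

$$y^T(A+\lambda I)x=x_1^2+\varepsilon(1-\kappa/2),\qquad\kappa\le x^T(A+\lambda I)x+\varepsilon j-\lambda.\tag{4.1}$$

Suppose that $\varepsilon j-\lambda\le\omega$ for some $\omega\in(0,\frac12]$. If $\rho\le\omega$, then $\kappa\le2\omega\le1$, and so $2\rho\sqrt{2\omega}\ge\varepsilon/2$. In all cases,

$$\|r\|\ge\rho-\frac\varepsilon{100}\ge\min\Big\{\omega,\frac\varepsilon{4\sqrt{2\omega}}\Big\}-\frac\varepsilon{100}.\tag{4.2}$$

Taking $\omega=\delta$ proves (i).

For (ii), let $l=\lceil\varepsilon^{-1/3}\rceil$. If $j<l$, then $\varepsilon j-\lambda\le\varepsilon^{2/3}$. If $j\ge l$, the trailing $l\times l$ block of $T_j$ gives

$$\theta_j\le\frac{\pi^2}{(l+1)^2}-\varepsilon(j-l+1)\le11\varepsilon^{2/3}-\varepsilon j.\tag{4.3}$$

In both cases (4.2) applies with $\omega=11\varepsilon^{2/3}\le\frac12$. Since $\varepsilon\le1/200$, this proves (ii).

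For (iii), we have $r=-x_je_{j+1}$, so $y^Tr=\|r\|^2$ and $x^T(A+\lambda I)x=-g^Tx$. By (4.1), $\kappa\le1$ and $\|r\|^2\ge\varepsilon/2-\varepsilon/100\ge\varepsilon/4$. □

**Remark 2.** *Take $\delta=\frac12$. During the first $k$ steps, every boundary iterate of GLTR has residual of order at least $k^{-1/2}$. The rescaled MRTR iterate, like any boundary point paired with $\lambda_j$, has residual of order at least $k^{-2/3}$. Corollary 3.3 gives a point of $\mathcal K_k$ with residual $O(1/k)$, and by (4.3) this point lies on the boundary for large $k$. Part (i) shows that this order cannot be improved.*

## 5. Conclusions

For every real symmetric matrix, an admissible residual bound for linear minimal residual iterations over all real shifts is equivalent, up to absolute constants, to the existence of nearly invariant subspaces inside all block Krylov subspaces. One such subspace serves all radii and all scalar or symmetric matrix multipliers. This yields gap-free residual bounds for the TRS, including the hard case, for cubic regularization, and for problems with linear or orthogonality constraints. Freezing the GLTR multiplier cannot give the optimal worst-case order for boundary points.

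The constants in our proofs are far too large for practical use, and we report no experiments. Finding a rounding procedure with small constants, and analyzing it in finite precision, are natural next steps.
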